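# Optimal linear combinations in large dimension Gaussian forecasting models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider panels of Gaussian time series observed at $T$ dates. Each panel is an unknown invertible mixture of white noise and of a fixed number of stationary factors, with summable covariances and a non-singular spectrum. Its size is a fixed fraction of $T$, smaller than one. We compute exactly, as $T\to\infty$, how much of the factors can be captured out of sample by $o(T)$ linear combinations chosen from the data, in the worst case over the mixing matrices. The answer is given by an explicit matrix equation, and is attained by a spectral rule that knows neither the number of factors nor their dynamics. This shows how far the singular value method of Bouchaud, Laloux, Miceli and Potters can be improved. For one white input factor and one white output factor coupled at a single lag, it cannot be improved in the worst case. When the coupling is spread over several lags, its out-of-sample correlation can vanish at every fixed lag while the optimum is arbitrarily close to one.

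## 1 Introduction

A forecaster who holds hundreds of series usually starts by compressing them into a few linear combinations. When the history is not much longer than the list of series, these combinations are noisy, and much of their apparent predictive power disappears on new data. Part of this loss is due to the method, and part to the shortness of the sample. One would like to know the second part exactly, since no ingenuity can remove it.

Bouchaud, Laloux, Miceli and Potters [1] proposed to whiten the inputs and the outputs, and to keep those singular vectors of the lagged cross-correlation matrix whose singular values leave the noise band. The band is that of Wachter [2], and its edge has Tracy-Widom fluctuations [3,4]. The method itself is now well understood: the outliers were located in [5], and the accuracy of the associated vectors is studied in [6,7]. Related methods based on autocovariances are analysed in [8,9].

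Less is known about what other methods could achieve. For independent observations, Johnstone and Onatski [10] bound the power of invariant tests below the outlier threshold, and minimax estimation rates are known up to constants [11]. Du, Hu and Lepsveridze [12] recently found the sharp threshold for detection and weak recovery when both covariance matrices are known. Exact optimal errors are available in spiked models with a known noise distribution [13]. To our knowledge, the exact optimum with unknown covariances had not been determined, even for independent observations.

In this paper we determine it for a Gaussian model with finitely many factors, which may be coupled at all lags. The bound holds at every signal strength and assumes no invariance. It therefore covers ridge penalties, and the removal of small principal components recommended in [1].

The proof rests on an explicit Gaussian prior for the inverse mixing matrices. Under this prior the posterior of the factors splits into a condensate, which can be learned, and a thermal part, which cannot. We borrow this picture from the spherical spin glass [14]. Our fixed point equation has the form familiar from vector approximate message passing [15], and the operator we diagonalize is an analogue of the Bethe Hessian [16]. We first formulate the problem, then state and prove the central result, and finally compare the optimum with the method of [1]. Two random matrix estimates are left to the Appendix.

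## 2 Mathematical formulation of the problem

We observe $p$ panels at dates $t=1,\dots,T$. Panel $a$ contains $N_a$ series, with $N_a/T\to n_a\in(0,1)$. The input-output problem of [1] has $p=2$, and its vector autoregressive version has $p=1$. We assume that
$$
Z^a_t=A_a\begin{pmatrix}F^a_t\\ \Xi^a_t\end{pmatrix},\tag{1}
$$
where $A_a$ is an unknown invertible matrix. The noise variables $\Xi$ are standard Gaussian, independent across series, dates and panels, and independent of $F$. The factor $F_t^a$ has fixed dimension $k_a\ge1$, and $k=\sum_a k_a$.

The joint process $F_t\in\mathbb R^k$ is centred, stationary and Gaussian, with $\Gamma_h=\mathbb E F_{t+h}F_t^\top$. We assume throughout that
$$
\sum_h\|\Gamma_h\|<\infty,\qquad f(\omega)=\sum_h\Gamma_he^{-ih\omega}\ \text{ is positive definite for all }\omega .\tag{2}
$$
Without loss of generality each $F^a_t$ has identity covariance.

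Blocks of $k\times k$ matrices always refer to the panels. We write $[D]$ for the block diagonal part of $D$, and $\mathbf n$ for the matrix with blocks $n_aI$. The symbol $\int$ is the average over $\omega\in[-\pi,\pi]$. Inequalities between symmetric matrices are inequalities between quadratic forms, and "w.h.p." means with probability tending to one.

A *portfolio* is a linear combination of the series of one panel. A *rule* is any measurable function of the whole sample that returns, for each panel, at most $r_T$ linearly independent portfolios, which form the rows of a matrix $w_a$. We judge it *out of sample*: the $w_a$ are frozen and applied to an independent copy of (1).

How good is a set of portfolios? Choose a basis of their span in which $w_aA_a=(c_a,d_a)$ has orthonormal rows. The portfolios are then $c_aF_t^a+d_a\Xi_t^a$, and we define their *quality* by
$$
q(w)=\operatorname{diag}(c_1^\top c_1,\dots,c_p^\top c_p),\qquad 0\le q(w)\le I .
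$$
For one factor and one portfolio, this is their squared correlation.

The quality determines the forecasting power. Fix a target panel $b$ and a finite set $\mathcal S$ of pairs (panel, lag) that does not contain $(b,0)$. For block diagonal $0\le q\le I$, put $\xi_t=q^{1/2}F_t+(I-q)^{1/2}\zeta_t$, where $\zeta$ is an independent standard white noise. Let $\mathcal C(q)$ be the largest correlation between a linear function of $\xi^b_t$ and a linear function of $(\xi^a_{t-h})_{(a,h)\in\mathcal S}$. By (2), $\mathcal C$ is continuous.

Multiplying the loadings by a block diagonal contraction $D$ amounts, in law, to applying $D$ and adding independent white noise of covariance $I-DD^\top$. This cannot raise the best correlation. Now $q'\le q$ implies $q'^{1/2}=Dq^{1/2}$ for such a $D$, so $\mathcal C$ is non-decreasing. By polar decomposition, $c_a$ and $(c_a^\top c_a)^{1/2}$ are related by contractions in both directions. The best correlation available from the portfolios $w$ is therefore exactly $\mathcal C(q(w))$.

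## 3 The optimum from free random matrix theory

For real block diagonal $J\ge0$, define
$$
E(J)=\Big[\int (f^{-1}+J)^{-1}\Big],\qquad \Psi(J)=(I-\mathbf n)\big(E(J)^{-1}-I\big).
$$
The matrix $E(J)$ is the error of the Wiener smoother when $F$ is seen in white noise with signal-to-noise matrix $J$. Let $J_*$ be the largest solution of
$$
J=\Psi(J),\qquad\text{and set}\qquad q_*=J_*(I+J_*)^{-1}.\tag{3}
$$
Its existence is shown in Lemma 1. Our central result is the following.

**Theorem.** *Assume (1) and (2).*

*(a) For every rule with $r_T=o(T)$, even one that knows $f$, there are mixing matrices, depending on $T$, for which $q(w)\le q_*+o_P(1)$.*

*(b) For every $r_T\to\infty$ there is a rule, using neither $f$ nor the $k_a$, such that for each $f$ one has $q(w)\to q_*$ in probability, uniformly in the mixing matrices. If $f$ is known, $k^3$ portfolios suffice.*

*(c) Fix $b$ and $\mathcal S$. Every data-driven choice of a target portfolio and of a linear predictor has, for some mixing matrices, an out-of-sample correlation at most $\mathcal C(q_*)+o_P(1)$. This value is attained for all mixing matrices, without knowledge of $f$.*

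*(d) One has $q_*\neq0$ if and only if the map*
$$
\mathcal K(D)=(I-\mathbf n)\Big[\sum_h\Gamma_hD\Gamma_h^\top\Big]
$$
*on symmetric block diagonal matrices has an eigenvalue larger than one.*

Some limit on $r_T$ is needed in (a), since keeping all the series gives $q=I$. For one panel and one factor, (d) reads $(1-n)\sum_h\Gamma_h^2>1$. If that factor is autoregressive, with $\Gamma_h=\rho^{|h|}$, then $E(J)^{-2}=J^2+2\kappa J+1$ with $\kappa=(1+\rho^2)/(1-\rho^2)$, and
$$
J_*=\frac{2(1-n)}{n(2-n)}\,\big((1-n)\kappa-1\big)_+ .
$$

### 3.1 The fixed point

**Lemma 1.** *For $0\le\epsilon\le1$, the equation $J=\Psi(J)+\epsilon I$ has a solution $J_\epsilon$ that dominates every $J\ge0$ with $J\le\Psi(J)+\epsilon I$. As $\epsilon\downarrow0$, $J_\epsilon\to J_0=J_*$. The kernel of $J_*$ is invariant under every $f(\omega)$, and $\Psi(J_*/2)-J_*/2$ is positive definite on the range of $J_*$.*

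*Proof.* For a real vector $v$ in block $a$,
$$
v^\top E(J)^{-1}v=\min\Big\{\int\phi^*(f^{-1}+J)\phi\ :\ \phi\in L^2(\mathbb C^k),\ \Big(\int\phi\Big)_a=v\Big\},\tag{4}
$$
with unique minimizer $\phi=(f^{-1}+J)^{-1}E(J)^{-1}v$. Hence $\Psi$ is monotone and concave, and $\Psi(0)=0$. The choice $\phi\equiv v$ gives $\Psi(J)\le(I-\mathbf n)J+CI$.

All $J$ with $J\le\Psi(J)+\epsilon I$ are therefore bounded by a common constant. The iteration $J\mapsto\Psi(J)+\epsilon I$, started from a large multiple of $I$, decreases to a fixed point $J_\epsilon$ that dominates them. As $\epsilon\downarrow0$, $J_\epsilon$ decreases to a fixed point of $\Psi$ that dominates $J_0$, and so equals $J_0$.

If $J_*v=0$, the minimum in (4) is the same at $J_*$ as at $0$. The minimizer is then $\phi=fv$ in both cases, and $\int\phi^*J_*\phi=0$. Thus $J_*fv=0$.

Finally, concavity gives $\Psi(J_*/2)\ge J_*/2$. Suppose that equality holds on a vector $v$ of block $a$. The minimizer at $J_*/2$ must then also minimize at $0$ and at $J_*$. It follows that
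$$
J_*fv=(E(J_*)^{-1}-I)v=J_*v/(1-n_a).
$$
Integrate over $\omega$, multiply by $v^\top$ and use $[\Gamma_0]=I$. This gives $v^\top J_*v=v^\top J_*v/(1-n_a)$, so $J_*v=0$. ∎

*Proof of (d).* The map $\mathcal K(D)=(I-\mathbf n)[\int fDf]$ is the derivative of $\Psi$ at $0$. It preserves positivity and is self-adjoint for the scalar product $\operatorname{Tr}((I-\mathbf n)^{-1}DD')$. Concavity gives $\mathcal K(J_*)\ge2\Psi(J_*/2)$. If $J_*\ne0$, its Rayleigh quotient therefore exceeds one, by Lemma 1.

Conversely, let the top eigenvalue be $\lambda>1$. By the Perron-Frobenius theorem for cones it has an eigenvector $D\ge0$. If $v$ lies in one block and $Dv=0$, then $\int(fv)^*Dfv=0$. So $f$ preserves the kernel and the range of $D$. Consequently $\Psi(sD)$ vanishes on the kernel and equals $s\lambda D+O(s^2)$ on the range. For small $s>0$ we get $\Psi(sD)\ge sD$, hence $J_*\ge sD$. ∎

### 3.2 An operator built from the data

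From now on $Z^a,F^a,\Xi^a$ denote matrices with $T$ columns. Let $U_a$ and $W_a\subset U_a$ be the row spaces of $Z^a$ and $\Xi^a$. Let $\mathcal U$ be the space of $k\times T$ matrices whose rows in block $a$ lie in $U_a$, with the Frobenius scalar product $\langle\cdot,\cdot\rangle$. Define $\mathcal W$ in the same way from the $W_a$. The space $\mathcal U$ is observed and contains $F$. Its subspace $\mathcal W$ has codimension at most $k^2$.

We let $k\times k$ matrices act by left multiplication. For an operator $B$ on $k\times T$ matrices, we set
$$
\tau(B)=\Big[\Big(\frac1T\sum_tB_{it,jt}\Big)_{ij}\Big].
$$
Operators on a subspace are extended by zero.

Let $\Sigma$ be the covariance operator of $F$. By (2), $\Sigma$ and $\Sigma^{-1}$ are uniformly bounded. Moreover $\Sigma$ differs from the block circulant with symbol $f$ by $o(\sqrt T)$ in Frobenius norm, so that
$$
\tau\big((\Sigma^{-1}+J)^{-1}\big)\to E(J).\tag{5}
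$$

Let $H$ and $H^0$ be the compressions of $\Sigma^{-1}-(I-\mathbf n)$ to $\mathcal U$ and to $\mathcal W$. Write $H=H_+-H_-$ for the positive and negative parts, and $\mathcal G_\epsilon=(H_++\epsilon)^{-1}$. The following lemma is proved in the Appendix.

**Lemma 2.** *(i) For each fixed block diagonal $J\ge0$, one has $H^0\ge\Psi(J)-J-o_P(1)$ as forms on $\mathcal W$.*

*(ii) For each fixed $\epsilon\in(0,1]$, $\tau(\mathcal G_\epsilon)\to E(J_\epsilon)$ in probability.*

### 3.3 A least favourable prior

We now draw the mixing matrices at random, independently of each other and of $(F,\Xi)$. We drop the panel index when no confusion can arise. Split $V=A^{-1}$ into its first $k_a$ rows $V_1$ and its other rows $V_2$, and take independent entries with
$$
(V_1)_{ij}\sim\mathcal N\Big(0,\frac1{1-n_a}\Big),\qquad (V_2)_{ij}\sim\mathcal N(0,1).\tag{6}
$$
Put $R=ZZ^\top+I$. On $U_a$, define $\Lambda_a=I+Z^+Z^{+\top}$, where $Z^+$ is the pseudo-inverse. For $u=wZ$ and $u'=w'Z$, set
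$$
(u,u')_a=\frac{1-n_a}T\,wRw'^\top=\frac{1-n_a}T\,u\Lambda_au'^\top .
$$
For $x\in\mathcal U$, let $Q_a(x)$ be the Gram matrix, in this scalar product, of the rows of $x$ in block $a$. Since $F^a=V_1Z$, the variances in (6) give
$$
Q_a(F)=\frac{1-n_a}T\big(F^aF^{a\top}+V_1V_1^\top\big)\to I\quad\text{in probability}.\tag{7}
$$

**Lemma 3.** *W.h.p. $\|\Lambda_a\|\le C$. If $B$ is an operator on $U_a$ of bounded norm that depends only on $U_1,\dots,U_p$, then $(1-n_a)\operatorname{Tr}\Lambda_aB=\operatorname{Tr}B+o_P(T)$.*

*Proof.* Obtain $F_\perp$ by projecting the rows of $F^a$ off $W_a$, and $\Xi_\perp$ by projecting the rows of $\Xi^a$ off the row space of $F^a$. The columns of $(F_\perp^+,\Xi_\perp^+)$ form the basis of $U_a$ dual to the rows of $F^a$ and $\Xi^a$. Hence
$$
Z^+=F_\perp^+V_1+\Xi_\perp^+V_2 .
$$
We have $F_\perp F_\perp^\top/T\to(1-n_a)I$, and $\Xi_\perp$ is a standard Gaussian matrix on a space of dimension $T-k_a$. The usual bounds on extreme singular values show that both terms have bounded norm w.h.p.

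Up to a term of bounded rank and norm, $\Lambda_a-I$ thus equals $\Xi_\perp^+V_2V_2^\top\Xi_\perp^{+\top}$. The trace of this matrix is
$$
\operatorname{Tr}V_2V_2^\top(\Xi_\perp\Xi_\perp^\top)^{-1}=N_a\,\frac{n_a}{1-n_a}+o_P(T).
$$
Given $F$ and $U_1,\dots,U_p$, its law is invariant under rotations of the row space of $\Xi_\perp$. For a Haar rotation $O$ in dimension $d$ and bounded $D,B$, one has $\operatorname{Tr}ODO^\top B=d^{-1}\operatorname{Tr}D\operatorname{Tr}B+O_P(1)$. The claim follows. ∎

What is the posterior? The joint density of the data and of the matrices $V$ is proportional to
$$
e^{-\frac12\langle F,\Sigma^{-1}F\rangle}\prod_a|\det V|^T\exp\Big(-\frac{1-n_a}2\operatorname{Tr}V_1V_1^\top-\frac12\operatorname{Tr}V_2RV_2^\top\Big),
$$
where $F^a=V_1Z$. In an orthonormal basis adapted to the row space of $V_1R^{1/2}$, write
$$
VR^{1/2}=\begin{pmatrix}\Delta_1&0\\ \Delta_2&\Delta_3\end{pmatrix},\qquad \Delta_1\Delta_1^\top=\frac{T}{1-n_a}Q_a(F).\tag{8}
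$$
Condition on the data and on all the $V_1$. Then $\Delta_2$ and $\Delta_3$ are independent, $\Delta_2$ is standard Gaussian, and $\Delta_3$ has density proportional to $|\det\Delta_3|^Te^{-\operatorname{Tr}\Delta_3^\top\Delta_3/2}$. Thus $\Delta_3^\top\Delta_3$ is a standard Wishart matrix with $T+N_a-k_a$ degrees of freedom.

Integrating out $V_2$ leaves the factor $|\det\Delta_1|^T$. Given the data, $F$ therefore has a density on $\mathcal U$ proportional to $e^{-\Phi}$, where
$$
\Phi(x)=\frac12\langle x,Hx\rangle+\frac T2\sum_a\big(\operatorname{Tr}Q_a(x)-\log\det Q_a(x)\big).\tag{9}
$$
The function $\operatorname{Tr}Q-\log\det Q$ is stationary at $Q=I$, which by (7) is where $F$ lies. This is the purpose of the choice (6). It yields an equipartition law for the quadratic term alone.

**Lemma 4.** *If $B$ is an operator on $\mathcal U$ that depends only on the data and has bounded norm w.h.p., then*
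$$
\langle BF,H_+F\rangle=\operatorname{Tr}B+o_P(T).
$$
*Moreover $\|H_-F\|^2=o_P(T)$.*

*Proof.* We may assume $\|B\|\le1$. Fix a small $s\neq0$. A linear change of variables in the posterior gives
$$
\mathbb E\big[e^{\Phi(F)-\Phi(F+sBF)}\det(I+sB)\big]=1 .
$$
By Markov's inequality, except with probability $e^{-s^2T}$,
$$
\log\det(I+sB)\le\Phi(F+sBF)-\Phi(F)+s^2T.\tag{10}
$$
By (7) and Lemma 3, $Q_a(F+sBF)=I+O(s)+o_P(1)$. The second term of (9) thus changes by $O(s^2T)+o_P(T)$, and (10) becomes
$$
s\operatorname{Tr}B\le s\langle BF,HF\rangle+O(s^2T)+o_P(T).
$$
Using both signs of $s$ and letting $s\to0$, we get $\langle BF,HF\rangle=\operatorname{Tr}B+o_P(T)$. The choice $B=-H_-$ gives $\|H_-F\|^2=o_P(T)$, which lets us replace $H$ by $H_+$. ∎

### 3.4 From in-sample to out-of-sample

Consider a rule with $r_T=o(T)$. Let $P_a$ be the projection, orthogonal for $(\cdot,\cdot)_a$, onto the row space of $w_aZ^a$. Let $P$ act on $\mathcal U$ by applying $P_a$ to each row of block $a$.

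**Lemma 5.** *Under the prior (6), with $\mu=Q_a(PF)$,*
$$
q_a(w)=(1-n_a)\,\mu\,(I-n_a\mu)^{-1}+o_P(1).\tag{11}
$$

*Proof.* Let $w$ be a row vector in the span of the portfolios, and write $wA=(c,d)$. By (8),
$$
wR^{1/2}=(c\Delta_1+d\Delta_2,\ d\Delta_3).
$$
Given the data and the $V_1$, the vectors $d\Delta_3$ therefore fill a fixed subspace, of dimension $r\le r_T$. The compression of $(\Delta_3^\top\Delta_3)^{-1}$ to this subspace is the inverse of an $r\times r$ standard Wishart matrix with $T+r$ degrees of freedom [17, Theorem 3.2.11]. Since $r=o(T)$, we get $|d\Delta_3|^2=T(1+o_P(1))|d|^2$, uniformly over the span.

The vectors $d$ fill a subspace of dimension $r$ that is independent of $\Delta_2$. Hence $|d\Delta_2|=o_P(\sqrt T)|d|$, also uniformly. For $|c|^2+|d|^2=1$ and $u=wZ$, it follows from (7) and (8) that
$$
(u,u)_a=|c|^2+(1-n_a)|d|^2+o_P(1),\qquad (u,F^a_i)_a=c_i+o_P(1),
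$$
where $F^a_i$ is the $i$-th row of $F^a$. In the basis of Section 2 this gives
$$
\mu=c_a^\top\big((1-n_a)I+n_ac_ac_a^\top\big)^{-1}c_a+o_P(1)=q_a\big((1-n_a)I+n_aq_a\big)^{-1}+o_P(1).
$$
Solving for $q_a$ gives (11). ∎

The function of $\mu$ in (11) is increasing in the matrix order. By (3), it sends $I-E(J_*)_a$ to $(q_*)_a$.

### 3.5 No rule can do better

Split $F=y+z$, where
$$
y=\mathcal G_\epsilon H_+F,\qquad z=\epsilon\,\mathcal G_\epsilon F .
$$
These are the thermal part and the condensate. For every $B$ as in Lemma 4, that lemma gives
$$
\langle By,y\rangle=\operatorname{Tr}B(\mathcal G_\epsilon-\epsilon\mathcal G_\epsilon^2)+o_P(T),\qquad
\langle Bz,y\rangle=\epsilon\operatorname{Tr}B\mathcal G_\epsilon^2+o_P(T).\tag{12}
$$
Write $\simeq$ when a difference vanishes in probability as $T\to\infty$ and then $\epsilon\to0$. Since $\epsilon\mathcal G_\epsilon^2\le2(\mathcal G_\epsilon-\mathcal G_{2\epsilon})$, Lemmas 1 and 2 give $\epsilon\operatorname{Tr}\mathcal G_\epsilon^2/T\simeq0$.

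In (12), take $B=e_{ij}\otimes\Lambda_a$, where $e_{ij}$ is a matrix unit in block $a$. By Lemmas 2 and 3, $Q_a(y)\simeq E(J_*)_a$, and the rows of $y$ are asymptotically orthogonal to those of $z$. With (7), we obtain
$$
Q_a(z)\simeq I-E(J_*)_a .\tag{13}
$$
Next, the quadratic form $x\mapsto T\operatorname{Tr}Q_a(Px)$ is given by an operator that depends only on the data, has bounded norm w.h.p., and has rank $o(T)$. By (12), $Q_a(Py)=o_P(1)$ for each fixed $\epsilon$. Therefore
$$
Q_a(PF)\simeq Q_a(Pz)\le Q_a(z)\simeq I-E(J_*)_a .\tag{14}
$$
Neither end depends on $\epsilon$. By Lemma 5, $q(w)\le q_*+o_P(1)$ under the prior.

The bounded variable $\lambda_{\max}(q(w)-q_*)_+$ thus has mean tending to zero. For each $T$, choose mixing matrices at which its conditional mean is at most its mean. This proves (a).

### 3.6 A rule that reaches the bound

Call *trial spectrum* a positive definite matrix trigonometric polynomial $g$ with rational coefficients, of any size, whose coordinates are assigned to the panels. It defines an operator $H_g$ in the way $f$ defines $H$, with $N_a/T$ in place of $n_a$. List the trial spectra once and for all.

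The rule computes the $j$ lowest eigenvectors of each of the first $j$ operators $H_g$. Their rows in block $a$ span a subspace of $U_a$, which defines the portfolios of panel $a$. We let $j\to\infty$ so slowly that there are at most $\min(r_T,\log T)$ portfolios.

These subspaces depend only on $U_1,\dots,U_p$, so the law of $q(w)$ does not depend on the mixing matrices. We may therefore work under the prior (6). It suffices to show that the inequality in (14) is asymptotically an equality. This is clear if $J_*=0$.

Otherwise, Lemma 1 splits $f=f'\oplus f''$ along the range and the kernel of $J_*$. Accordingly $H=H'\oplus H''$ and $z=z'\oplus z''$. Since $E(J_*)=I$ on the kernel, (13) shows that $z''$ is negligible.

Apply Lemma 2(i) with $J=J_*/2$. By Lemma 1 there is $\delta>0$ such that, w.h.p., $H'\ge2\delta$ on a subspace of codimension at most $k^2$. Given $0<\eta<\delta$, choose a trial spectrum $g$ so close to $f'$ that $\|H_g-H'\|\le\eta$ for large $T$. All eigenvalues of $H_g$ but the lowest $k^2$ are then at least $\delta$. On the other hand, by the definition of $z$ and Lemma 4,
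$$
\|H_gz'\|\le(\epsilon+\eta)\|F\|+o_P(\sqrt T).
$$
So $z'$ lies within $(\epsilon+\eta)\|F\|/\delta+o_P(\sqrt T)$ of the span of these $k^2$ eigenvectors, which the rule eventually includes. Since $\Lambda_a$ is bounded and $\eta$ is arbitrary, $Q_a(Pz)\simeq Q_a(z)$. Lemma 5 gives $q(w)\to q_*$. When $f$ is known one uses $H'$ itself, and its $k^2$ lowest eigenvectors have at most $k^3$ rows. This proves (b).

A target and a linear predictor involve at most $|\mathcal S|+1$ portfolios, so the bound in (c) follows from (a). To attain it, run the above rule on all but the last $\lfloor\sqrt T\rfloor$ dates. On these last dates, compute the empirical covariance matrix of the $O(\log T)$ portfolios at the required lags.

The noise at these dates is independent of $w$ and $F$, and the empirical covariances of $F$ converge. In the basis of Section 2, the empirical matrix therefore approaches the true one in operator norm, and the true one is uniformly well conditioned by (2). The top empirical canonical pair thus has out-of-sample correlation $\mathcal C(q(w))+o_P(1)$. This proves (c). ∎

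**Remark.** Sections 3.3 to 3.6 used the Gaussian law of $F$ in the analysis of $q(w)$ only to obtain (10), which fails with exponentially small probability. Their conclusions about $q(w)$ therefore hold for any other law of $F$ with the following two properties. First, $F^aF^{a\top}/T\to I$ in probability. Second, for every $\eta>0$, its density with respect to $\mathcal N(0,\Sigma)$ is w.h.p. at most $e^{\eta T}$.

## 4 Application: singular vectors vs. optimal portfolios

We return to the notation of [1], with $N\sim nT$ inputs $X$ and $M\sim mT$ outputs $Y$. We take one factor in each panel, and set
$$
\alpha_X=\frac{1-n}n,\qquad\alpha_Y=\frac{1-m}m .
$$
Suppose first that the pairs $(F_t^X,F_t^Y)$ are independent over time, with correlation $\rho$. We call this the static model. Here $1/E_X=J_X+1/(1-\rho^2q_Y)$ with $q_Y=J_Y/(1+J_Y)$. A non-zero solution of (3) must then satisfy $\alpha_X\rho^2/J_X=1-\rho^2+1/J_Y$ and the symmetric equation. Hence
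$$
J_X=\frac{(\alpha_X\alpha_Y\rho^4-1)_+}{(1-\rho^2)(1+\alpha_Y\rho^2)},\qquad
J_Y=\frac{(\alpha_X\alpha_Y\rho^4-1)_+}{(1-\rho^2)(1+\alpha_X\rho^2)}.\tag{15}
$$
The threshold is the one at which a singular value leaves the noise band [5].

The method of [1] at lag $h$ whitens $X_{t-h}$ and $Y_t$ over their common dates, giving $\hat X$ and $\hat Y$, and takes the top singular pair of $G=\hat Y\hat X^\top$. The accuracy of this pair is the subject of [6,7]. We derive the form we need from Section 3.

**Proposition.** *Assume (1) and (2), with two panels and one factor in each. Fix $h$, and let $\rho$ be the correlation of $F_t^Y$ with $F^X_{t-h}$. The qualities of the top singular pair converge in probability to $J_X/(1+J_X)$ and $J_Y/(1+J_Y)$, with $J_X,J_Y$ given by (15).*

*Proof.* After shifting $X$ we may take $h=0$. The singular pair and the law of the noise are unchanged by a common rotation of the $T$ dates. We may thus replace $F$ by $FO$, with $O$ a Haar rotation.

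The density of $FO$ with respect to the static law depends only on $S=FF^\top$. It is the average of the density of $F$ at $S^{1/2}\Omega$ over orthonormal frames $\Omega$. The logarithm of the latter density is a constant plus a bounded quadratic form. So the logarithm of the average varies by at most $C\eta T$ over the set $\|S/T-\Gamma_0\|\le\eta$. This set has probability tending to one under both laws, and the density is therefore at most $2e^{C\eta T}$ on it.

The Remark now applies, with the static $\Sigma$. The law of the qualities does not depend on the mixing matrices, so Section 3.5 gives the upper bound.

Suppose that (15) is non-zero. In the bases $\hat X,\hat Y$, the static operator $H$ has scalar diagonal blocks and off-diagonal block $-\rho G/(1-\rho^2)$. Its lowest eigenvector is made of the top singular pair. The relative position of $W_X$ and $U_Y$ is that of two independent uniform subspaces, so the estimate (18) behind Lemma 2(i) applies to $W_X\oplus U_Y$. This space has codimension one. The argument of Section 3.6 then works with the lowest eigenvector alone. ∎

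**A single lag.** If the pairs $(F^X_{t-h},F^Y_t)$ are independent over time, (15) is also the solution of (3). The singular vectors of [1] are then exactly minimax, at every signal strength. No cleaning or shrinkage can guarantee an out-of-sample correlation above $|\rho|\sqrt{q_Xq_Y}$ for all mixing matrices.

To get an order of magnitude, insert the cleaned inflation data of [1] in these asymptotic formulas: $T=265$, $N=50$, $M=16$ and $s_{\max}\approx0.81$. The outlier formula of [5],
$$
s_{\max}^2=\big(n+(1-n)\rho^2\big)\big(m+(1-m)\rho^2\big)/\rho^2,
$$
gives $\rho\approx0.73$. By (15), the correlation that can be guaranteed out of sample is about $0.63$.

**Distributed lags.** Now let $F^X$ and $\zeta$ be independent standard white noises, and let
$$
F^Y_t=\frac\beta{\sqrt L}\sum_{h=1}^LF^X_{t-h}+\sqrt{1-\beta^2}\,\zeta_t,\qquad0<\beta<1.\tag{16}
$$
Condition (2) holds, since $\det f=1-\beta^2$. The squared autocorrelations of $F^Y$ at non-zero lags sum to $\beta^4(L-1)(2L-1)/(3L)$. By part (d), $q_*\ne0$ exactly when
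$$
\beta^4\,\alpha_Y\Big(\alpha_X+\frac{(L-1)(2L-1)}{3L}\Big)>1.\tag{17}
$$
The singular vectors, on the other hand, require $\beta^4\alpha_X\alpha_Y>L^2$. Spreading a given signal over more lags thus lowers the optimal threshold and raises theirs. With the raw dimensions of [1], $N=76$, $M=34$ and $T=265$, and with $L=6$, condition (17) is $\beta^2>0.163$, while theirs fails for every $\beta<1$.

The gap can be as large as possible.

**Corollary.** *Let $n+m<1$ and $\delta>0$. There are $L$ and $\beta$ such that, in model (16), the top singular pair has out-of-sample correlation tending to zero at every fixed lag, while the rule of part (c), using $X_{t-1},\dots,X_{t-L}$, reaches a limiting correlation above $1-\delta$.*

*Proof.* Fix $L\ge\sqrt{\alpha_X\alpha_Y}$. The first claim follows from the Proposition.

The expression $E(J)=[\int f(I+Jf)^{-1}]$ is continuous up to $\beta=1$. At that point, with $\varphi=L^{-1}|\sum_{h=1}^Le^{ih\omega}|^2$,
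$$
E_X=\int\frac1{1+J_X+J_Y\varphi},\qquad E_Y=\int\frac\varphi{1+J_X+J_Y\varphi}.
$$
Choose $\lambda>0$ so that $\vartheta=\int(1+\lambda\varphi)^{-1}$ lies in $(m,1-n)$, and take $J=s\operatorname{diag}(1,\lambda)$. As $s\to\infty$, we have $J_XE_X\to\vartheta<1-n$ and $J_YE_Y\to1-\vartheta<1-m$.

For each large $s$, therefore, $\Psi(J)>J$ at $\beta=1$, and hence also for $\beta$ close to one. Lemma 1 gives $J_*\ge J$, so $q_*\to I$ as $\beta\to1$. The correlation between $\xi_t^Y$ and $\sum_{h=1}^L\xi^X_{t-h}$ is $\beta\sqrt{q_Xq_Y}$, which tends to one. ∎

## 5 Conclusions and extensions

Two conclusions hold within the model (1). (i) In the worst case, having to learn the portfolios from a finite sample costs exactly as much as observing the factors in white noise with signal-to-noise matrix $J_*$. (ii) With one factor per panel, the singular value method reaches the optimum of the single-lag model, and gains nothing from the other lags.

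The bound is a worst-case statement. With prior information on the covariances one can do better [12], so the cleaning step of [1] may well help on particular data sets. We have not treated serially correlated or non-Gaussian noise, a growing number of factors, or non-linear forecasts that use a positive fraction of all directions. Our adaptive rule also comes with no rate of convergence. For practical use one would want to fit the trial spectrum rather than enumerate it.

## Appendix: proof of Lemma 2

**A lower edge for random subspaces.** Let $B$ be a deterministic positive definite operator on $k\times T$ matrices, with $B$ and $B^{-1}$ uniformly bounded, and write $\tau=\tau(B)$. Let the $g_a$ be independent $\theta_aT\times T$ matrices with independent $\mathcal N(0,1/T)$ entries, where $0\le\theta_a\le1$. Put $\mathsf g=\bigoplus_aI_{k_a}\otimes g_a$, and let $\theta$ have blocks $\theta_aI$. We claim that for each $\delta>0$, with probability $1-o(1/T)$ uniformly in $\theta$,
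$$
B^{-1}\ge\theta\,\tau^{-1}-\delta\qquad\text{as forms on }\ker\mathsf g.\tag{18}
$$

We use [18, Theorem 2.1]. Let $\mathsf X=D_0+\sum_i\gamma_iD_i$ be a self-adjoint $d\times d$ matrix, with the $\gamma_i$ independent standard Gaussians. Obtain $\mathsf X_{\rm free}$ by replacing the $\gamma_i$ by free semicircular variables. Let $\sigma^2=\|\sum_{i\ge1} D_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathsf X$. Then, with probability at least $1-e^{-s^2}$, every eigenvalue of $\mathsf X$ lies within
$$
C\big(\sqrt{v\sigma}\,(\log d)^{3/4}+vs\big)
$$
of the spectrum of $\mathsf X_{\rm free}$.

As in [19], write each semicircular variable as $\ell_i+\ell_i^*$, where the creation operators satisfy $\ell_i^*\ell_j=\delta_{ij}$. This splits $\mathsf g_{\rm free}=\mathsf g_++\mathsf g_-$, with $\mathsf g_+$ containing the $\ell_i$. Direct multiplication gives
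$$
\mathsf g_+^*\tau^{-1}\mathsf g_+=\theta\tau^{-1},\qquad\mathsf g_-B\,\mathsf g_-^*=\tau .
$$
By the second identity, $B^{1/2}\mathsf g_-^*\tau^{-1}\mathsf g_-B^{1/2}$ is a projection. Hence $B^{-1}\ge\mathsf g_-^*\tau^{-1}\mathsf g_-$. Insert $\mathsf g_-=\mathsf g_{\rm free}-\mathsf g_+$ and use $|u-u'|^2\ge(1-\eta)|u'|^2-\eta^{-1}|u|^2$. This gives, for $0<\eta<1$,
$$
B^{-1}+\eta^{-1}\mathsf g_{\rm free}^*\tau^{-1}\mathsf g_{\rm free}\ge(1-\eta)\,\theta\tau^{-1}.\tag{19}
$$

Choose a constant $C_0$ with $K=B^{-1}-\theta\tau^{-1}+C_0\ge I$. Apply the cited theorem to the self-adjoint dilation of
$$
\mathsf M=\begin{pmatrix}K^{1/2}\\ (\eta\tau)^{-1/2}\mathsf g\end{pmatrix}.
$$
Here $d=O(T)$, $\sigma=O(1)$ and $v=O(T^{-1/2})$, and we take $s=\log T$. The singular values of $\mathsf M$ are at least one, so they must be within $o(1)$ of the spectrum of $|\mathsf M_{\rm free}|$. By (19), $\mathsf M^\top\mathsf M\ge C_0-\eta\|\tau^{-1}\|-o(1)$. Restricting to $\ker\mathsf g$ and taking $\eta$ small proves (18).

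The space $\mathcal W$ has the law of $\ker\mathsf g$ with $\theta_aT=T-N_a+k_a$. Taking $B=(\Sigma^{-1}+J)^{-1}$ and using (5) proves Lemma 2(i).

**The resolvent.** Put $J=J_\epsilon$ and $E=E(J)$. We impose the constraints that define $\mathcal W$ one at a time, and shift the operator at each step so as to keep the trace of its inverse nearly constant. This is in the spirit of the barrier method [20].

After $j$ steps, suppose that $\theta_aT$ constraints have been imposed in panel $a$. Let $K_j$ be the compression of $\Sigma^{-1}+J-\theta E^{-1}$ to the current subspace. Apply (18) with $B=\Sigma$, for which $\tau(B)=I$, and take a union bound. Since $E^{-1}\ge I$ and $\theta\le I-\mathbf n+o(1)$, we have w.h.p., for all $j$,
$$
K_j\ge J-\theta(E^{-1}-I)-\epsilon/4\ge J-\Psi(J)-\epsilon/2=\epsilon/2 .
$$
Stop the process if $K_j\ge\epsilon/2$ fails. Put $G_j=K_j^{-1}$ and $\tau_j=\tau(G_j)$. Before stopping, $G_j$ is bounded. Also $\tau_j$ is bounded below, because $K_j$ is bounded and each $\theta_a$ stays away from one. By (5), $\tau_0\to E$.

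Suppose that the next constraint, in panel $a$, is orthogonality to a standard Gaussian vector $e\in\mathbb R^T$. Let $\mathsf e$ be the map $v\mapsto ve^\top$ defined on block $a$. The shift and then the constraint give
$$
G'=G_j+T^{-1}G_jE_a^{-1}G_j+O(T^{-2}),\qquad
G_{j+1}=G'-G'\mathsf e\,(\mathsf e^\top G'\mathsf e)^{-1}\mathsf e^\top G' .
$$
The subtracted term has rank $k_a$ and lies between $0$ and $G'$. Thus $\tau_{j+1}-\tau_j=O(1/T)$ deterministically.

For bounded $B$ independent of $e$, the matrix $T^{-1}\mathsf e^\top B\mathsf e$ has mean $\tau(B)_a$ and entries of variance $O(1/T)$. For a fixed symmetric block diagonal $D$, the conditional mean of $\operatorname{Tr}D(\tau_{j+1}-\tau_j)$ is therefore
$$
\frac1T\operatorname{Tr}\Big(\big(E_a^{-1}-(\tau_j)_a^{-1}\big)\,\tau(G_jDG_j)_a\Big)+o(1/T)=O\Big(\frac{\|\tau_j-E\|}T\Big)+o(1/T),
$$
uniformly in $j$. There are $O(T)$ steps, so the martingale part is uniformly $O_P(T^{-1/2})$ by Doob's inequality. Gronwall's lemma gives $\max_j\|\tau_j-E\|\to0$ in probability.

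At the last step, $J=\Psi(J)+\epsilon I$ gives $K_j=H^0+\epsilon+o(1)$. Since $H^0\ge-o_P(1)$ by part (i), it follows that $\tau((H^0_++\epsilon)^{-1})\to E$. Finally, $H$ and $H^0\oplus0$ differ by $O(1)$ in Frobenius norm. The function $(x_++\epsilon)^{-1}$ is Lipschitz, so its values at these two operators also differ by $O(1)$ in that norm. Hence $\tau(\mathcal G_\epsilon)\to E$, which is Lemma 2(ii). ∎
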